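\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}

\renewcommand{\d}{{\rm d}}
\newcommand{\Rm}{\mathbb{R}}
\newcommand{\Em}{\mathbb{E}}
\newcommand{\mR}{\mathcal{R}}
\newcommand{\eps}{\epsilon}
\newcommand{\ca}{\text{\rm cart}^{p,\Phi}}
\newcommand{\vs}{\vspace{.2cm}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\adj}{adj}
\DeclareMathOperator{\dive}{div}

\newtheorem{lem}{Lemma}
\newtheorem{thm}{Theorem}
\newtheorem{cor}[lem]{Corollary}
\newtheorem{prop}[lem]{Proposition}

\def\proof{\noindent{\sc Proof. }}
\def\qed{\mbox{}\hfill{\small\fbox{}}\par\medskip}
\def\leq{\leqslant}
\def\geq{\geqslant}

\title{Cartesian maps, Jacobians, and smooth approximation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{center}-----\end{center}

\textbf{Abstract. }
Let $n\geq 3$ and $n-1\leq p<n$, and let $\Phi$ be a convex doubling function. We consider $W^{1,p}$ maps from a bounded Lipschitz domain of $\Rm^n$ to $\Rm^n$ whose Jacobian is in $L^\Phi$. We prove that such a map is a limit of smooth maps, in $W^{1,p}$ and with convergence of the Jacobians in $L^\Phi$, if and only if it is Cartesian. Lipschitz boundary values can be kept, provided no cavity opens at the boundary. For energies such as $\int |Du|^2+(\det Du-1)^2$ in dimension three, with no constraint on the sign of the Jacobian, these Cartesian maps and the smooth maps therefore give the same infimum. The main tool is the randomized rounding of flows.

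\begin{center}-----\end{center}

\textbf{R\'esum\'e. }
Pour $n\geq 3$, $n-1\leq p<n$ et $\Phi$ convexe et doublante, toute application cart\'esienne de classe $W^{1,p}$ d'un domaine lipschitzien born\'e de $\Rm^n$ dans $\Rm^n$, \`a jacobien dans $L^\Phi$, est limite forte d'applications lisses, avec convergence des jacobiens dans $L^\Phi$.

\begin{center}-----\end{center}

\textbf{Riassunto. }
Per $n\geq 3$, $n-1\leq p<n$ e $\Phi$ convessa che soddisfa la condizione $\Delta_2$, ogni mappa cartesiana di classe $W^{1,p}$ da un dominio lipschitziano limitato di $\Rm^n$ in $\Rm^n$, con jacobiano in $L^\Phi$, \`e limite forte di mappe lisce, con convergenza degli jacobiani in $L^\Phi$.

\begin{center}-----\end{center}

\newpage
\section{Introduction}

Let $\Omega\subset\Rm^n$ be a bounded connected open set with Lipschitz boundary. A coercive polyconvex integral
$$\int_\Omega L(x,u,Du)\,\d x,\qquad u:\Omega\longrightarrow\Rm^n,$$
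has a minimizer once the smooth maps are replaced by the larger class of Cartesian maps. This extension of Ball's theorem \cite{Ba} is due to Giaquinta, Modica and Sou\v cek \cite{GMS1,GMS2}, and Bernard and Bessi \cite{BB} gave a short proof of it with Young measures. As they point out, the minimum may lie strictly below the infimum over smooth maps. In that case the Cartesian minimizer does not solve the problem one started from. We determine when this can happen for energies controlled by the gradient and the Jacobian, with $n-1\leq p<n$. Three definitions are needed.\vs

\noindent\textbf{Growth :}
We fix $p\geq 1$ and a convex function $\Phi:[0,\infty)\to[0,\infty)$, not identically zero, with $\Phi(0)=0$ and $\Phi(2s)\leq C\Phi(s)$. The main examples are $\Phi(s)=s^r$, $1\leq r<\infty$. We set
$$E(u,A)=\int_A |Du|^p+\Phi(|\det Du|)\,\d x .$$
We say that $u_j$ converges \emph{strongly} to $u$ if $u_j\to u$ in $W^{1,p}(\Omega,\Rm^n)$ and
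$$\int_\Omega\Phi(|\det Du_j-\det Du|)\,\d x\longrightarrow 0 .$$

\noindent\textbf{Cartesian maps :}
Let $p\geq n-1$. A map $u\in W^{1,p}_{\rm loc}$ with $\det Du\in L^1_{\rm loc}$ is \emph{Cartesian} in an open set if the identity
\begin{equation}\label{cart}
\dive\big(\adj Du\;Y(u)\big)=(\dive Y)(u)\,\det Du
\end{equation}
holds there in the sense of distributions, for each smooth vector field $Y$ on $\Rm^n$ which is bounded and has bounded derivative. This is the top-order identity among those satisfied by the maps of $\text{cart}_n$ in \cite{BB}; the lower-order ones are automatic for $p\geq n-1$. It says that the graph of $u$ has no boundary, or that $u$ creates no new surface \cite{HMC}. It always holds when $p\geq n$. When $p<n$ it excludes cavitation.\vs

\noindent\textbf{Boundary conditions :}
Given a Lipschitz map $u_0:\Rm^n\to\Rm^n$, we denote by $\ca(\Omega;u_0)$ the set of maps $u\in W^{1,p}(\Omega,\Rm^n)$ with $E(u,\Omega)<\infty$ whose extension by $u_0$ is Cartesian in $\Rm^n$. This is the strong anchorage condition of \cite{GMS2}. It prescribes the trace, and it also forbids cavities at the boundary.\vs

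Our main result is the following:

\begin{thm}\label{main}
Let $n\geq 3$ and $n-1\leq p<n$. Let $u\in W^{1,p}(\Omega,\Rm^n)$ satisfy $E(u,\Omega)<\infty$.
\begin{itemize}
\item[(i)] The map $u$ is a strong limit of maps in $C^\infty(\bar\Omega,\Rm^n)$ if and only if it is Cartesian in $\Omega$.
\item[(ii)] The map $u$ is a strong limit of maps in $u_0+C_c^\infty(\Omega,\Rm^n)$ if and only if it belongs to $\ca(\Omega;u_0)$.
\end{itemize}
\end{thm}

No relation between $p$ and $\Phi$ is assumed. By Vitali's theorem, we obtain at once:

\begin{cor}\label{gap}
Let $n\geq 3$ and $n-1\leq p<n$. If $L$ is a Carath\'eodory integrand with $|L(x,y,\xi)|\leq C\big(1+|y|^p+|\xi|^p+\Phi(|\det\xi|)\big)$, then
$$\inf_{u\in\ca(\Omega;u_0)}\int_\Omega L(x,u,Du)\,\d x=\inf_{u\in u_0+C_c^\infty(\Omega,\Rm^n)}\int_\Omega L(x,u,Du)\,\d x .$$
\end{cor}

The endpoint $p=n-1$ is included. For $n=3$ it covers the integrands of neo-Hookean type $|\xi|^2+|\det\xi-1|^r$, $1\leq r<\infty$. In Section \ref{relax} we also deduce the relaxation of polyconvex integrals with this growth when $p>n-1$. The hypothesis $n\geq3$ cannot be dropped, and the boundary condition cannot be weakened to a condition on the trace (Section \ref{examples}). The same construction treats the remaining exponents below the dimension, for which there is no obstruction at all:

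\begin{thm}\label{small}
Let $n\geq 3$ and $1\leq p<n-1$. Every $u\in W^{1,p}(\Omega,\Rm^n)$ with $E(u,\Omega)<\infty$ is a strong limit of maps in $C^\infty(\bar\Omega,\Rm^n)$.
\end{thm}

Mollification proves nothing here as soon as $\Phi$ is superlinear, or even linear, because the Jacobian is not controlled by $|Du|^p$. The problem of comparing Cartesian maps with limits of smooth maps goes back to \cite{GMS1}. The two classes differ in the plane \cite{GMS1,Ma1}. Mal\'y \cite{Ma1} proved that limits of smooth maps with minors bounded in $L^p$ can be approximated strongly, at the cost of lowering the exponent. Haj\l asz and Mal\'y \cite{HM} obtained convergence of polyconvex expressions along maps which are better than the given one, but need not be Lipschitz; see also \cite{Ha}. For linear growth in the minors, approximation and relaxation are studied by Mucci \cite{Mu} and De Philippis \cite{DP}. With linear growth the Jacobians of the approximating maps may be concentrated at no cost, and this is what a superlinear $\Phi$ forbids. We know of no earlier density theorem for Cartesian maps with $p<n$ and superlinear $\Phi$. The special role of $p=n-1$ is familiar from semicontinuity \cite{Ma2}.

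Let us state what is not claimed. The approximating maps need not preserve orientation, and integrands which blow up as $\det\xi\to0$ are not covered. Lavrentiev phenomena are known in that setting \cite{FHM,BHMR}. The minors of order $j<n$ converge in $L^{p/j}$, and we do not treat any extra integrability of them. The method requires $p<n$.

The proof goes as follows. In each of a family of small cubes $R$, we replace $u$ by the homogeneous extension of its boundary values. This opens a cavity, whose volume is at most $\int_R|\det Du|$ by (\ref{cart}). The cavity has to be filled again, with control of the gradient and without concentrating the Jacobian. To do so we push the boundary values into the $(n-1)$-skeleton of a triangulation of the target, so that each cavity becomes a sum of simplices. The cubes are chosen so that the true volume is that of a bounded number of simplices, but the projection may create many more. Now a simplex can be moved from a cube to its neighbour, at a cost paid by $\int|Du|^p$. For each simplex, the displacement which would restore the true volumes is a real flow on the graph of cubes. We round these flows to integer flows, randomly and independently. The number of simplices left in a cube then has bounded moments of all orders, and the Sobolev inequality pays for filling them.

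Most of the individual tools are classical. We use the projection of Federer and Fleming \cite{FF} with the averaging of Hardt and Lin \cite{HL}, the good and bad cubes of Bethuel \cite{Be}, the opening of Brezis and Li \cite{BL}, and the dipoles of Brezis, Coron and Lieb \cite{BCL}. The Hurewicz theorem enters as in White \cite{Wh}. Randomized rounding comes from combinatorial optimization \cite{RT}. What is new is the use of flows to control the cavities, and the estimate of the cost of filling them.

Section \ref{local} contains the constructions inside one cube. In Section \ref{discrete} we discretize the map, and in Section \ref{flows} we define the flows and round them. Section \ref{conclusion} concludes the proofs and gives consequences and examples. Two auxiliary facts are proved in the Appendix. We first fix some notation.

\subsection{Cells and degrees}

From now on $n\geq 3$, $1\leq p<n$ and $d=n-1$. Constants $C$ depend only on $n$, $p$ and $\Phi$. Cubes are closed, $\ell_R$ is the side of the cube $R$, and $\lambda R$ is the concentric cube with side $\lambda\ell_R$. For a Lipschitz map $z$, we take as representative of $|Dz|$ the pointwise Lipschitz constant, so that $|D(z\circ\phi)|\leq(|Dz|\circ\phi)|D\phi|$ everywhere.

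Given $\eps>0$, we cut each cube of the lattice $\eps\mathbb Z^n$ into $n!$ congruent simplices in the standard way. The closed simplices $\sigma$ of this triangulation of the target are called \emph{cells}, and $X$ is the union of their boundaries. For each cell we fix a smooth probability density $\rho_\sigma\leq C\eps^{-n}$ with compact support in the interior of $\sigma$. We also fix a smooth $d$-form $\omega_\sigma$, bounded with bounded derivative, such that $\d\omega_\sigma=\rho_\sigma\,\d y$. For a bounded map $z\in W^{1,d}(\partial R,\Rm^n)$ we set
$$\deg_\sigma(z,R)=\int_{\partial R}z^*\omega_\sigma .$$
If $z$ is Lipschitz, this is the $\rho_\sigma$-average of its winding number.

A Lipschitz map is \emph{thin} if its image lies in the union of $X$ and of finitely many segments. Segments do not disconnect the interior of a cell. Thus, for a thin map, $\deg_\sigma(z,R)$ is an integer: it is the winding number about any interior point of $\sigma$ off the segments.

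Let $F$ be an oriented $d$-cube and let $z_0,z_1:F\to\Rm^n$ be Lipschitz. We set
$$T_\sigma(z_0,z_1;F)=\int_{[0,1]\times F}H^*(\rho_\sigma\,\d y),\qquad H(s,x)=(1-s)z_0(x)+sz_1(x).$$
Suppose that $\partial R$ is tiled by oriented $d$-cubes $F$, and let $[R:F]=\pm1$ compare the orientations of $F$ and $\partial R$. The Stokes formula gives
\begin{equation}\label{stokes}
\deg_\sigma(z_1,R)-\deg_\sigma(z_0,R)=\sum_F[R:F]\,T_\sigma(z_0,z_1;F).
\end{equation}
The integral of $\rho_\sigma$ on any segment is at most $C\eps^{-d}$, hence
\begin{equation}\label{sweep}
|T_\sigma(z_0,z_1;F)|\leq C\eps^{-d}\int_{F_\sigma}(|Dz_0|+|Dz_1|)^d ,
\end{equation}
where $F_\sigma$ is the set of $x\in F$ such that the segment $[z_0(x),z_1(x)]$ meets the interior of $\sigma$.

\section{Bubbles and cavities}\label{local}

\subsection{Opening}

The first step is to make a map constant on part of its domain.

\begin{lem}\label{open}
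Let $F$ be a $d$-cube with side $\ell$, let $z:F\to\Rm^n$ be Lipschitz, and let $c\in\Rm^n$. There is a Lipschitz map $Z:[0,1]\times F\to z(F)$ such that $Z_1=z$, $Z_s=z$ on $\partial F$, $Z_0$ is equal to a constant $b$ on $\frac14F$, and
$$\int_F|DZ_0|^p+\int_0^1\!\!\int_F\big(|DZ_s|^p+\ell^{-p}|\partial_sZ|^p\big)\leq C\int_F|Dz|^p,\qquad \ell^d|b-c|^p\leq C\int_F|z-c|^p .$$
Moreover $\int_FZ_0^*\omega_\sigma=\int_Fz^*\omega_\sigma$ for each cell $\sigma$.
\end{lem}

\proof
We can take $F=[-4,4]^d$. Fix a Lipschitz map $\phi:\Rm^d\to\Rm^d$ which vanishes on $[-2,2]^d$, sends $[-3,3]^d$ into itself, and is the identity outside $(-3,3)^d$. Put $\phi_s=s\,Id+(1-s)\phi$. For $a\in[-1,1]^d$ set
$$Z_s(x)=z\big(a+\phi_s(x-a)\big),\qquad b=z(a).$$
The derivatives of $Z$ are bounded by $C|Dz|(a+\phi_s(x-a))$. We integrate the $p$-th power of this function in $(a,x)$ and use the variables $(a,x-a)$. For fixed $x-a$ the argument is a translate of $a$, so the integral is at most $C\int_F|Dz|^p$. The same holds for $\int|z(a)-c|^p\d a$ with the bound $\int_F|z-c|^p$, and Chebyshev's inequality provides a suitable $a$. Since $z(F)$ is a null set, the Jacobian of $Z$ vanishes almost everywhere. The last assertion then follows from the Stokes formula.
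\qed

\subsection{Bubbles}

Let $\Delta^+$ be a standard $n$-simplex $\Delta$ with a segment attached at a vertex, and let $o$ be the free end of the segment. As $\Delta^+$ is a contractible polyhedron, we can fix a Lipschitz map $\Gamma:[0,1]\times[0,1]^d\to\Delta^+$ with the following properties. It equals $o$ on $\{1\}\times[0,1]^d$ and on $[0,1]\times\partial[0,1]^d$. The map $\Gamma(0,\cdot)$ avoids the interior of $\Delta$ and wraps once around $\partial\Delta$.

Given a cell $\sigma$ and a point $b$, we send $\Delta$ affinely onto $\sigma$, with either orientation, and we send the segment affinely to a segment ending at $b$. Composing with $\Gamma$, we obtain maps $\Gamma^\pm_{\sigma,b}$ which satisfy
\begin{equation}\label{model}
|D\Gamma^\pm_{\sigma,b}|\leq C\big(\eps+\dist(b,\sigma)\big),\qquad|\det D\Gamma^\pm_{\sigma,b}|\leq C\eps^n .
\end{equation}
We call $\Gamma^\pm_{\sigma,b}(0,\cdot)$ a \emph{bubble} around $\sigma$ based at $b$. It is a thin map. The integral of $\omega_{\sigma'}$ on it is $\pm1$ if $\sigma'=\sigma$, and $0$ otherwise.

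\begin{lem}\label{bubble}
Let $F$ be an oriented $d$-cube with side $\ell$, let $z:F\to\Rm^n$ be thin, and let $(a_\sigma)$ be a finitely supported family of integers. There is a thin map $\tilde z$, equal to $z$ on $\partial F$, such that
$$\int_F\tilde z^*\omega_\sigma=\int_Fz^*\omega_\sigma+a_\sigma\quad\text{for all }\sigma,\qquad\int_F|D\tilde z|^p\leq C\int_F|Dz|^p+C\beta ,$$
in each of the following cases:
\begin{itemize}
\item[(a)] $p<d$, and $\beta$ is any positive number.
\item[(b)] $p=d$, and $\beta=\eps^d\sum_\sigma|a_\sigma|$.
\item[(c)] $p>d$, and $\beta=\int_Fg^p+\eps^p\ell^{d-p}$, where $g\geq|Dz|$ is a bounded function such that $|a_\sigma|\leq\big\lceil\eps^{-d}\int_{z^{-1}(\sigma)}g^d\big\rceil$ for all $\sigma$.
\end{itemize}
\end{lem}

\proof
In cases (a) and (b) we replace $z$ by the map $Z_0$ of Lemma \ref{open}, and we insert the required bubbles in disjoint subcubes of $\frac14F$. If $p<d$, their energy tends to zero with the size of the subcubes. If $p=d$, points have zero $d$-capacity. In each subcube we can therefore travel along a segment from $b$ to a vertex of $\sigma$, with arbitrarily small energy, so as to be equal to this vertex on a much smaller cube. There we place a bubble based at the vertex. Its energy is scale invariant, and at most $C\eps^d$.

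In case (c), fix $q\in(d,p)$. Consider the maximal dyadic subcubes $D$ of $F$ such that $\ell_D^{q-d}\int_Dg^q\leq\eps^q$. They form a finite partition of $F$, since $g$ is bounded. By the inequalities of Morrey and H\"older, $z(D)$ has diameter at most $C\eps$ and $\int_Dg^d\leq\eps^d$. So $|a_\sigma|$ is at most the number of cubes $D$ such that $z(D)$ meets $\sigma$. Each $z(D)$ meets at most $C$ cells. We can thus distribute the bubbles so that each $D$ receives at most $C$ of them, all around cells which meet $z(D)$.

We apply Lemma \ref{open} in each $D$ and insert its bubbles in $\frac14D$. By (\ref{model}), the energy on $D$ becomes at most $C\int_D|Dz|^p+C\eps^p\ell_D^{d-p}$. If $D\neq F$, its parent violates the stopping condition. Hence $(\eps/\ell_D)^q$ is bounded on $D$ by $2^q$ times the dyadic maximal function of $g^q$. Since $p>q$, the maximal theorem gives $\sum_{D\neq F}\eps^p\ell_D^{d-p}\leq C\int_Fg^p$.
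\qed

\subsection{Filling a cube}

Given an $n$-cube $R$ and a point $c\in\Rm^n$, the cost of filling the cell $\sigma$ is defined as
\begin{equation}\label{kappa}
\kappa_{R,\sigma}=\inf_{0<t\leq\ell_R}\Big\{t^{n-p}\big(\eps+\dist(c,\sigma)\big)^p+t^n\Phi(\eps^n/t^n)\Big\}.
\end{equation}
Here $t$ is the size of the region in which the cell will be covered.

\begin{lem}\label{fill}
There is an integer $k$, depending only on $n$, $p$ and $\Phi$, with the following property. Let $R$ be an $n$-cube with side $\ell$, let $z:\partial R\to\Rm^n$ be thin, and let $N=\sum_\sigma|\deg_\sigma(z,R)|$. Then $z$ has a Lipschitz extension $V:R\to\Rm^n$ such that
$$E(V,R)\leq C(1+N)^k\Big(\ell\int_{\partial R}\big(|Dz|^p+\ell^{-p}|z-c|^p\big)+\eps^p\ell^{n-p}+\sum_\sigma|\deg_\sigma(z,R)|\,\kappa_{R,\sigma}\Big).$$
\end{lem}

\proof
We take the center of $R$ as origin, and write points as $\theta x$ with $x\in\partial R$ and $0<\theta\leq1$. Apply Lemma \ref{open} on a facet $F$, and put $Z_s=z$ on the other facets. Define
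$$V(\theta x)=Z_{2\theta-1}(x)\quad\text{for }\theta\geq1/2,\qquad V(\theta x)=Z_0(x)\quad\text{for }\theta\leq1/2 .$$
The Jacobian of $V$ vanishes, because its image is a null set. Since $p<n$, we have $\int_R|DV|^p\leq C\ell\int_{\partial R}|Dz|^p$.

Next we fill the cavity. List the cells as $\sigma_1,\dots,\sigma_N$, repeating $\sigma$ exactly $|\deg_\sigma(z,R)|$ times. Choose $t_i$ realizing the infimum (\ref{kappa}) for $\sigma_i$ up to a factor $2$. Choose also $d$-cubes $D_1,\dots,D_N\subset\frac14F$ with disjoint interiors and side $\ell/(4N)$, and let $x'\in[0,1]^d$ be the affine coordinate on $D_i$. For $x\in D_i$ and $\theta\leq t_i/(2\ell)$ we have $V(\theta x)=b$, and we replace this value by
$$\Gamma^\pm_{\sigma_i,b}\big((4\ell\theta/t_i-1)^+,\,x'\big).$$
The sign is chosen so that the bubble reduces $|\deg_{\sigma_i}|$. The new map is locally Lipschitz away from the origin. By (\ref{model}), on the $i$-th modified cone its gradient is at most $CN(\eps+\dist(b,\sigma_i))/(\theta\ell)$. Its Jacobian is at most $CN^d\eps^n/t_i^n$, and the cone has volume at most $Ct_i^n$. As $\Phi$ is doubling, the energy of this cone is at most a power of $1+N$ times
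$$C\kappa_{R,\sigma_i}+C\ell^{n-p}|b-c|^p .$$
The last term is estimated in Lemma \ref{open}.

For small $\theta$ we now have $V(\theta x)=z_*(x)$, where $z_*$ is thin and all its degrees vanish. Triangulate a large cube of the target so that the image of $z_*$ lies in the $d$-skeleton $X_*$. The polyhedron $X_*$ is $(d-1)$-connected and $d\geq2$, so $\pi_d(X_*)=H_d(X_*)$ by the Hurewicz theorem. A class in $H_d(X_*)$ is determined by its winding numbers about the $n$-simplices. Hence $z_*$ is null-homotopic in $X_*$. Since $X_*$ is a Lipschitz neighbourhood retract, $z_*$ has a Lipschitz extension $V_*:R\to X_*$. For a small $\theta_0$, we replace $V$ on $\theta_0R$ by $V_*(\cdot/\theta_0)$. This map has zero Jacobian, and its energy $\theta_0^{n-p}\int_R|DV_*|^p$ is as small as we wish.
\qed

\section{Discretization}\label{discrete}

This section and the next one are devoted to the following statement.

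\begin{prop}\label{approx}
Let $d\leq p<n$, and let $u\in W^{1,p}(\Rm^n,\Rm^n)$ be bounded with compact support. Assume that $u$ is Cartesian in a bounded open set $\Omega'\supset\bar\Omega$ and that $E(u,\Omega')<\infty$. Then $u|_\Omega$ is a strong limit of Lipschitz maps. If $u$ is Lipschitz near $\partial\Omega$, these maps can be taken equal to $u$ near $\partial\Omega$.
\end{prop}

\subsection{Truncation}

Let $f=|\det Du|$ on $\Omega'$ and $f=0$ elsewhere. Denote by $M$ the maximal operator, and put $\Psi(s)=\Phi(s)/s$, a non-decreasing doubling function. By Lemma \ref{maximal} in the Appendix, the function
$$e=1+|Du|^p+(Mf)^{p/n}+f\,\Psi(1+Mf)$$
is locally integrable. It satisfies $f+\Phi(f)\leq Ce$.

For large $\lambda$, let $G$ be the closed set $\{M|Du|\leq\lambda\}$ and let $O$ be its complement. The set $O$ is bounded, and it shrinks to a null set as $\lambda\to\infty$. The map $u$ agrees almost everywhere on $G$ with a Lipschitz map $w:\Rm^n\to\Rm^n$, see \cite{EG}. Let $\Lambda\geq1$ be a Lipschitz constant of $w$, and set
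$$\Theta=\int_Oe,\qquad\gamma=(e+\Lambda^p)\mathbf 1_O .$$
Then $|D(u-w)|^p\leq C\gamma$, and $\Theta\to0$ as $\lambda\to\infty$.

We keep $\lambda$ fixed and let $\eps\to0$. Constants $C_w$ may depend on $\Lambda$, but not on $\eps$. Let $\gamma_\eps$ be equal to $\gamma$ at points within distance $10\sqrt n\,\eps$ of $G$, and to $0$ elsewhere. Since $G$ is closed,
$$\vartheta:=\int\gamma_\eps\longrightarrow0\qquad\text{as }\eps\to0 .$$
We shall construct a Lipschitz map $u_*$ on $\Omega$ and a set $A\subset\Omega$ such that
\begin{equation}\label{goal}
u_*=u\ \text{ a.e. on }\Omega\setminus A,\qquad|A\setminus O|=o(1),\qquad E(u_*,A)\leq C\Theta+o(1).
\end{equation}

\subsection{The partition}

Tile the source by cubes of side $\eps$, called \emph{blocks}, with a vertex at a point $x_0\in[0,\eps]^n$ to be chosen. Consider the maximal dyadic subcubes $R$ of the blocks such that
\begin{equation}\label{stop}
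\int_{3R}f\leq\eps^n .
\end{equation}
They form a locally finite partition of $\Rm^n$. From now on a \emph{cube} is a member of this partition, and $\mR$ is the family of cubes which meet $\bar\Omega$. We take $\eps$ so small that these lie in $\Omega'$.

If $\ell_R<\eps$, the parent of $R$ violates (\ref{stop}), so that $\int_{7R}f>\eps^n$. In all cases we get
\begin{equation}\label{size}
\eps^n/|R|\leq C(1+Mf)\quad\text{on }R,\qquad\eps^p\ell_R^{n-p}\leq C\int_Re .
\end{equation}
The sides of two touching cubes differ by a factor at most $2$. Indeed, if $R'$ touches $R$ and $\ell_{R'}\leq\ell_R/4$, the triple of the parent of $R'$ is contained in $3R$, which contradicts maximality. A \emph{wall} is a $d$-dimensional intersection of two cubes. It is a facet of the smaller one. We fix an orientation on each wall.

For almost every $x_0$, the following facts hold by Fubini's theorem. On each face $S$ of dimension $d$ or $d-1$ of a cube, $u$ belongs to $W^{1,p}(S)$, with the expected derivative and trace. We have $u=w$ and $Du=Dw$ almost everywhere on $S\cap G$. A suitable sequence of mollifications of $u-w$ converges to $u-w$ in all the spaces $W^{1,p}(S)$. Finally,
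\begin{equation}\label{degree}
\deg_\sigma(u,R)=\int_R\rho_\sigma(u)\det Du\qquad\text{for }R\in\mR .
\end{equation}
To see this, apply (\ref{cart}) to the vector field $Y$ corresponding to $\omega_\sigma$. An integrable field with integrable divergence satisfies the divergence theorem on almost every translate of a given cube. This is the only use we make of (\ref{cart}).

We fix a small $\eta\in(0,1/2)$ depending only on $n$ and $p$, and a small negative power $\delta$ of $2$ depending also on $\Lambda$, with $(7\delta\Lambda)^n\leq1/2$. A cube $R$ is \emph{good} if $\ell_R\geq\delta\eps$ and if the mean value of $\gamma$ is at most $\eta$ on $R$ and on each of its faces of dimension $d$ or $d-1$. Otherwise it is \emph{bad}.

If $R$ is good, at least half of each of these sets $S$ lies in $G$, where $u=w$. With $p^*=np/(n-p)$, the inequalities of Poincar\'e and Sobolev give
\begin{equation}\label{good}
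\int_S\big(|D(u-w)|^p+\eps^{-p}|u-w|^p\big)\leq C\int_S\gamma,\qquad\|u-w\|^p_{L^{p^*}(R)}\leq C\int_R\gamma .
\end{equation}
By Morrey's inequality and the choice of $\eta$, we also have $|u-w|\leq\eps/2$ on $S$ whenever $\dim S<p$.

We say that a block is \emph{marked} if it contains a bad cube and lies within distance $3\sqrt n\,\eps$ of $G$. Good cubes meet $G$, so any bad cube within distance $\eps$ of a good cube lies in a marked block.

\begin{lem}\label{shift}
The point $x_0$ can be chosen so that there are at most $C_w\vartheta\eps^{-n}$ marked blocks, and
$$\sum_R\ell_R\int_{\partial R\cap O}|Du|^p\leq C\Theta,\qquad\sum_{R\ {\rm good}}\Big(\int_R\gamma+\ell_R\int_{\partial R}\gamma\Big)\leq C\vartheta .$$
\end{lem}

\proof
Let $s(x)$ be the supremum of the numbers $s\leq\eps$ such that $\int_{x+[-s,s]^n}f\leq\eps^n$. It does not depend on $x_0$. Any cube $R$ containing $x$ satisfies $s(x)/4\leq\ell_R\leq s(x)$, so at most three dyadic sizes can occur at $x$.

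Let $h\geq0$ be a Borel function and fix a dyadic size $\ell$. The integral of $h$ on the $j$-skeleton of the grid of side $\ell$, multiplied by $\ell^{n-j}$, has mean value $\binom nj\int h$ with respect to $x_0$. We apply this to $h\mathbf 1_{\{s/4\leq\ell\leq s\}}$ and sum over $\ell$. It follows that the mean value of
$$\Sigma(h)=\sum_R\ \sum_{S\text{ face of }R}\ell_R^{\,n-\dim S}\int_Sh$$
is at most $C\int h$; here $S=R$ is allowed. We can thus choose $x_0$ with $\Sigma(|Du|^p\mathbf 1_O)\leq C\Theta$ and $\Sigma(\gamma_\eps)\leq C\vartheta$. This gives both inequalities.

Let $R$ be a bad cube in a marked block $Q$, and note that $\gamma=\gamma_\eps$ on $7Q$. If $\ell_R\geq\delta\eps$, then $R$ contributes at least $\eta(\delta\eps)^n$ to $\Sigma(\gamma_\eps)$. If $\ell_R<\delta\eps$, we use $f\leq\Lambda^n$ on $G$ to get
$$\eps^n<\int_{7R}f\leq(7\delta\Lambda\eps)^n+C\int_{7Q}\gamma_\eps ,$$
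so that $\int_{7Q}\gamma_\eps\geq\eps^n/C$. The bound on the number of marked blocks follows.
\qed

In particular, the bad cubes which meet $G$ have total volume at most $C_w\vartheta$. Therefore
\begin{equation}\label{badsum}
\sum_{R\ {\rm bad}}\int_Re\leq\Theta+o(1),\qquad\sum_{R\ {\rm bad}}\ell_R\int_{\partial R}|Du|^p\leq C\Theta+o(1).
\end{equation}

\subsection{Maps on the walls}\label{walls}

Let $U=w+(u-w)*\varrho_\tau$, where $\varrho_\tau$ is a mollifier and $\tau<\eps$ belongs to the sequence mentioned above. The map $U$ is Lipschitz, is bounded independently of $\tau$, and equals $w$ outside the $\eps$-neighbourhood of $O$. For small $\tau$,
\begin{equation}\label{sup}
|U-w|\leq\eps\quad\text{on each face }S\text{ of a good cube with }d-1\leq\dim S<p .
\end{equation}
As $\tau\to0$, we have $U\to u$ in $W^{1,p}$ on each wall. Since $p\geq d$, we also have $\deg_\sigma(U,R)\to\deg_\sigma(u,R)$. When we use these two facts to replace $U$ by $u$ in an estimate, we make an error which tends to $0$ with $\tau$. Only finitely many cubes and cells are concerned. We take $\tau$ so small, after the partition has been fixed, that these errors change neither our constants nor our $o(1)$ terms, and we do not write them.

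Triangulate the source by cutting each dyadic cube of side $\delta\eps$ into $n!$ simplices. If $\delta\Lambda$ is small enough, $w$ has a simplicial approximation $\hat w$ with values in the triangulated target. It satisfies
$$|\hat w-w|\leq\sqrt n\,\eps,\qquad|D\hat w|\leq C_w,\qquad\hat w(\partial R)\subset X\ \text{ for each good cube }R .$$
Let $\chi(x)=(1-\eps^{-1}\dist(x,\mathcal B))^+$, where $\mathcal B$ is the union of the bad cubes. On the walls we define
$$v=\hat w+\chi\,(U-\hat w).$$
A good cube on which $\chi$ is not identically zero is called a \emph{border} cube. By Lemma \ref{shift} there are at most $C_w\vartheta\eps^{-n}$ of them. On the boundary of a bad cube, $v=U$. On the boundary of a good cube $R$,
\begin{equation}\label{Dv}
|Dv|\leq C_w+|D(U-w)|+\eps^{-1}|U-w|,\qquad\text{so that}\qquad\ell_R\int_{\partial R}|Dv|^p\leq C_w|R| .
\end{equation}

In each cell $\sigma$, choose a point $y_\sigma$ in the ball concentric with the inscribed ball and of half its radius. We require that $y_\sigma$ is not a value of $v$, which excludes a null set. Let $P$ be the map which projects each $\sigma\setminus\{y_\sigma\}$ radially from $y_\sigma$ onto $\partial\sigma$, and put
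$$z=P\circ v .$$
This map is Lipschitz on each $\partial R$, takes values in $X$, and satisfies $|z-v|\leq C\eps$. On the walls where $\chi\equiv0$ we have $z=v=\hat w$, and we set $g=0$. On the other walls we set $g=C_1(|Dv|+|Dz|)$. The segment $[z(x),v(x)]$ meets the interior of $\sigma$ only if $v(x)$ is in this interior, and then $z(x)\in\sigma$. So (\ref{sweep}) gives, for a suitable constant $C_1\geq 1$,
\begin{equation}\label{Tz}
|T_\sigma(z,v;F)|\leq\eps^{-d}\int_{F\cap z^{-1}(\sigma)}g^d,\qquad\sum_\sigma|T_\sigma(z,v;F)|\leq\eps^{-d}\int_Fg^d .
\end{equation}

\begin{lem}\label{centers}
The points $y_\sigma$ can be chosen so that
$$\sum_{R\ {\rm bad}}\ell_R\int_{\partial R}g^p\leq C\Theta+o(1),\qquad\sum_{R\ {\rm good}}\ell_R\int_{\partial R}g^p\leq C_w\vartheta .$$
\end{lem}

\proof
Where $v\in\sigma$, we have $g\leq C|Dv|\,\eps/|v-y_\sigma|$. Since $p<n$, the mean value of $(\eps/|y-y_\sigma|)^p$ with respect to $y_\sigma$ is bounded, uniformly in $y$. In each cell we can thus choose $y_\sigma$ so that both sums are at most $C$ times the corresponding sums for $|Dv|^p$, the second being restricted to border cubes. We conclude with (\ref{badsum}) and (\ref{Dv}).
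\qed

\section{Flows}\label{flows}

We regard the cubes as the vertices of a graph whose edges are the walls. Each wall $F$ has opposite incidence numbers $[R:F]$ with its two cubes. Thus adding a bubble around $\sigma$ on $F$ transfers one unit of $\deg_\sigma$ from one cube to the other.

\subsection{Real flows}

For a wall $F$, let $B_F$ be the closed ball of radius $(\Lambda+1)\sqrt n\,\eps$ centered at the value of $w$ at the center of $F$. A cell is \emph{near} $F$ if it meets $B_F$, and \emph{far} from $F$ otherwise. We define
$$\bar a_{F,\sigma}=\begin{cases}T_\sigma(z,v;F)&\text{if $\sigma$ is near $F$,}\\ T_\sigma(z,v;F)+T_\sigma(v,U;F)&\text{if $\sigma$ is far from $F$.}\end{cases}$$
The second term vanishes where $\chi\equiv1$, in particular on the walls of bad cubes. On the other walls, it accounts for the thin spikes of $u$ which were cut off in the definition of $v$.

\begin{lem}\label{far}
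Let $F$ be a wall between two good cubes. If $p>d$, then $T_\sigma(v,U;F)=0$ for all cells far from $F$. If $p=d$, then
$$\sum_{\sigma\ {\rm far\ from}\ F}|T_\sigma(v,U;F)|\leq C_w\eps^{-d}\int_F\gamma .$$
\end{lem}

\proof
Let $H$ be the linear homotopy from $v$ to $U$. The point $H(s,x)$ lies on the segment $[\hat w(x),U(x)]$, so it belongs to $B_F$ whenever $|U(x)-w(x)|\leq\eps$. By (\ref{sup}), this holds on the whole of $F$ if $p>d$, which proves the first claim.

If $p=d$, it still holds on $\partial F$. Let $\mu(y)$ be the degree of $H$ on $[0,1]\times F$ at $y$, so that $T_\sigma(v,U;F)=\int\rho_\sigma\mu$. The function $\mu$ is integer valued, has compact support, and has bounded variation. Its total variation $\alpha$ outside $B_F$ is at most the area of the part of $H|_{\partial([0,1]\times F)}$ which lies outside $B_F$. By (\ref{Dv}) and (\ref{good}),
$$\alpha\leq C\int_{F\cap\{|U-w|>\eps\}}(|Dv|+|DU|)^d\leq C_w\int_F\gamma\leq C_w\eps^d .$$
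The Sobolev inequality for compactly supported functions in the exterior of a ball gives
$$\int_{\Rm^n\setminus B_F}|\mu|\leq\int_{\Rm^n\setminus B_F}|\mu|^{n/d}\leq C\alpha^{n/d}\leq C_w\,\eps\int_F\gamma .$$
We conclude since $\sum_\sigma\rho_\sigma\leq C\eps^{-n}$.
\qed

The proof also shows that $\bar a_{F,\sigma}=0$ for all $\sigma$ when $\chi=0$ and $U=w$ on $F$. Cubes at distance more than $C\eps$ from $O$ are good, so this is the case for all walls far enough from $O$. In particular $\bar a$ has finite support.

If fractions of bubbles could be added, the flows $\bar a$ would turn the degrees of $z$ into
$$\bar m_{R,\sigma}:=\deg_\sigma(z,R)+\sum_F[R:F]\,\bar a_{F,\sigma}.$$
By (\ref{stokes}), we have
\begin{equation}\label{mbar}
\bar m_{R,\sigma}=\deg_\sigma(U,R)-\sum_{F\subset\partial R,\ \sigma\ {\rm near}\ F}[R:F]\,T_\sigma(v,U;F).
\end{equation}
We put $\bar N_R=\sum_\sigma|\bar m_{R,\sigma}|$.

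\subsection{The cost of the cavities}

In the definition (\ref{kappa}) of $\kappa_{R,\sigma}$ we take $c=c_R$, where $c_R$ is the mean value of $u$ on $R$ if $R$ is bad, and the value of $w$ at the center of $R$ if $R$ is good. For a good cube $R$, a cell is \emph{remote} if $\dist(c_R,\sigma)\geq10\sqrt n\,\Lambda\eps$. A remote cell is far from all the walls of $R$. At most $C_w$ cells are not remote, and they satisfy $\kappa_{R,\sigma}\leq C_w|R|$.

\begin{lem}\label{cost}
Let $R\in\mR$. If $R$ is bad, then
$$\bar N_R\leq C,\qquad\sum_\sigma|\bar m_{R,\sigma}|\,\kappa_{R,\sigma}\leq C\int_Re .$$
If $R$ is good, then
$$\bar N_R\leq C_w,\qquad\sum_{\sigma\ {\rm remote}}|\bar m_{R,\sigma}|\,\kappa_{R,\sigma}\leq C\int_R\gamma .$$
\end{lem}

\proof
By (\ref{degree}) we have
$$|\deg_\sigma(u,R)|\leq C\eps^{-n}\int_{R\cap u^{-1}({\rm int}\,\sigma)}f ,$$
and the sum of these numbers is at most $C$ by (\ref{stop}). The last term in (\ref{mbar}) vanishes if $R$ is bad or if $\sigma$ is remote. In the remaining cases it is at most $C_w$, by (\ref{sweep}), (\ref{good}) and (\ref{Dv}). This proves the bounds on $\bar N_R$.

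Put $\lambda_R=\eps^n/|R|$. If $x\in R$ and $u(x)\in\sigma$, we can take $t^n=\eps^n/(f(x)+\lambda_R)$ in (\ref{kappa}). This gives, at the point $x$,
$$\eps^{-n}f\,\kappa_{R,\sigma}\leq\eps^{-p}(f+\lambda_R)^{p/n}\big(\eps+|u-c_R|\big)^p+f\,\Psi(f+\lambda_R).$$
The last term is at most $Ce$ by (\ref{size}). Consider any family of cells, and let $K$ be the set of points of $R$ which $u$ sends into them. Since $\int_R(f+\lambda_R)\leq2\eps^n$, H\"older's inequality shows that the sum over this family satisfies
\begin{equation}\label{birth}
\sum_\sigma|\deg_\sigma(u,R)|\,\kappa_{R,\sigma}\leq C\big\|\eps+|u-c_R|\big\|^p_{L^{p^*}(K)}+C\int_Ke .
\end{equation}
For a bad cube we take all the cells, and we use the Sobolev--Poincar\'e inequality and (\ref{size}). For a good cube we take the remote cells. Then $\eps+|u-c_R|\leq C|u-w|$ on $K$. In particular $K\subset O$ up to a null set, and we use (\ref{good}).
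\qed

\subsection{Rounding}

For each cell $\sigma$, Lemma \ref{round} in the Appendix provides a random integer flow $(a_{F,\sigma})_F$ with expectation $(\bar a_{F,\sigma})_F$. We take these flows \emph{independent} for distinct cells, and we set
$$m_{R,\sigma}=\deg_\sigma(z,R)+\sum_F[R:F]\,a_{F,\sigma},\qquad N_R=\sum_\sigma|m_{R,\sigma}| .$$
Each $a_{F,\sigma}$ is obtained by rounding $\bar a_{F,\sigma}$ up or down. Since $\deg_\sigma(z,R)$ is an integer, each $m_{R,\sigma}$ is obtained by rounding $\bar m_{R,\sigma}$ up or down. Rounding does not reverse signs, so
\begin{equation}\label{mean}
\Em|a_{F,\sigma}|=|\bar a_{F,\sigma}|,\qquad\Em|m_{R,\sigma}|=|\bar m_{R,\sigma}| .
\end{equation}

\begin{lem}\label{moment}
If the random variable $\xi\geq0$ depends only on the flow of one cell, then
$$\Em\big[(1+N_R)^k\xi\big]\leq C(1+\bar N_R)^k\,\Em\xi .$$
\end{lem}

\proof
We have $|m_{R,\sigma}|=\lfloor|\bar m_{R,\sigma}|\rfloor+b_\sigma$, where the $b_\sigma$ are independent Bernoulli variables and $\Em b_\sigma\leq|\bar m_{R,\sigma}|$. If $\xi$ depends on the flow of $\sigma_0$, then $N_R\leq\bar N_R+1+b$, where $b=\sum_{\sigma\neq\sigma_0}b_\sigma$ is independent of $\xi$. Expanding the power gives $\Em b^k\leq C(1+\Em b)^k\leq C(1+\bar N_R)^k$.
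\qed

\subsection{Proof of Proposition \ref{approx}}\label{end}

On each wall $F$ which carries a nonzero integer flow, we apply Lemma \ref{bubble} to $z$ and to the integers $a_{F,\sigma}$. If $p=d$, we use case (b). If $p>d$, we use case (c), whose hypothesis follows from (\ref{Tz}) and Lemma \ref{far}. Denote by $\beta_F$ the corresponding value of $\beta$. On the other walls we keep $z$ and set $\beta_F=0$. We obtain a map $\tilde z$ on the union of the walls, which is thin on each $\partial R$ and satisfies $\deg_\sigma(\tilde z,R)=m_{R,\sigma}$.

We say that a cube is \emph{active} if it is bad, or is a border cube, or has a wall carrying a nonzero flow. On each active cube of $\mR$, let $u_*$ be the extension of $\tilde z$ given by Lemma \ref{fill}. As $\tilde z-z$ vanishes on the boundary of each wall, the Poincar\'e inequality and Lemma \ref{bubble} give
\begin{equation}\label{total}
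E(u_*,R)\leq C(1+N_R)^k\Big(J_R+\ell_R\sum_{F\subset\partial R}\beta_F+\sum_\sigma|m_{R,\sigma}|\,\kappa_{R,\sigma}\Big),
\end{equation}
where
$$J_R=\ell_R\int_{\partial R}\big(|Dz|^p+\ell_R^{-p}|z-c_R|^p\big)+\eps^p\ell_R^{n-p}$$
is not random.\vs

\noindent\emph{Bad cubes.}
On $\partial R$ we have $|Dz|\leq g$ and $|z-U|\leq C\eps$. The trace inequality and (\ref{size}) give
$$J_R\leq C\int_Re+C\ell_R\int_{\partial R}g^p .$$
If $p>d$, the same bound holds for $\ell_R\beta_F$, since $\ell_F\geq\ell_R/2$. If $p=d$, then $\beta_F$ is a sum of terms each depending on one cell, and $\Em\beta_F\leq\int_Fg^d$ by (\ref{mean}) and (\ref{Tz}). We apply Lemma \ref{moment} to each term of (\ref{total}), and we use Lemma \ref{cost}. We obtain
$$\Em\,E(u_*,R)\leq C\int_Re+C\ell_R\int_{\partial R}g^p .$$
By (\ref{badsum}) and Lemma \ref{centers}, the sum over the bad cubes is at most $C\Theta+o(1)$.\vs

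\noindent\emph{Good cubes.}
Here $J_R\leq C_w|R|+C\ell_R\int_{\partial R}g^p$ by (\ref{good}). If $p>d$, the same bound holds for $\ell_R\beta_F$. If $p=d$, then (\ref{Tz}) and Lemma \ref{far} give $\Em\beta_F\leq C_w\int_F(g^d+\gamma)$. The cells which are not remote contribute at most $C_w|R|$ to the last sum in (\ref{total}), since $|m_{R,\sigma}|\leq\bar N_R+1$.

Let $I_R$ be the indicator of the event that $R$ is active. If $R$ is not a border cube, then $g=0$ on $\partial R$, and by Lemma \ref{far}
\begin{equation}\label{active}
I_R\leq\sum_{F\subset\partial R}\sum_\sigma|a_{F,\sigma}|,\qquad\sum_{F\subset\partial R}\sum_\sigma\Em|a_{F,\sigma}|\leq C_w\eps^{-d}\int_{\partial R}\gamma .
\end{equation}
We use this to estimate the terms $C_w|R|\,I_R$. Lemmas \ref{moment} and \ref{cost} then give, for each good cube of $\mR$,
$$\Em\big[I_R\,E(u_*,R)\big]\leq C_w\Big(|R|\,\mathbf 1_{\{R\ {\rm border}\}}+\ell_R\int_{\partial R}(g^p+\gamma)+\int_R\gamma\Big).$$
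By Lemmas \ref{shift} and \ref{centers}, the sum over the good cubes is at most $C_w\vartheta$. By (\ref{active}), the expected number of active good cubes is at most $C_w\vartheta\eps^{-n}$.\vs

We fix an outcome for which the total energy of the active cubes of $\mR$, and the number of active good cubes, are both at most three times their expectations. On the boundary of an inactive cube we have $\tilde z=\hat w$. On these cubes we define
$$u_*=\hat w+\zeta\,(w-\hat w),\qquad\zeta(x)=\min\big\{1,\ \eps^{-1}\dist(x,\text{active cubes})\big\} .$$
The resulting map $u_*$ is Lipschitz on $\Omega$, and $|Du_*|\leq C_w$ on the inactive cubes.

Let $A=\Omega\setminus(G\cap\{\zeta=1\})$. A point of an inactive cube with $\zeta<1$ is within distance $\eps$ of a marked block or of an active good cube. These points form a set of measure at most $C_w\vartheta$. The part of $O$ covered by good cubes has measure at most $\vartheta$. The part of $G$ covered by active cubes has measure at most $C_w\vartheta$. This proves (\ref{goal}).

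We also have $E(u,A)\leq C\int_Ae\leq C\Theta+o(1)$. Since $\Phi$ is doubling, it follows that
$$\int_\Omega|Du_*-Du|^p+\Phi(|\det Du_*-\det Du|)\leq C\Theta+o(1).$$
We let $\eps\to0$ and then $\lambda\to\infty$. The maps themselves converge in $L^p$ by the Poincar\'e inequality, since $u_*=u$ on at least half of $\Omega$.

Finally, suppose that $u$ is Lipschitz near $\partial\Omega$. For large $\lambda$, the set $O$ avoids a neighbourhood of $\partial\Omega$. For small $\eps$, the cubes in a smaller neighbourhood are then inactive and $\zeta=1$ on them. So $u_*=w=u$ there.
\qed

\section{Conclusion}\label{conclusion}

It remains to reduce Theorem \ref{main} to Proposition \ref{approx}. We then turn to its consequences, to the examples, and to Theorem \ref{small}.

\subsection{Proof of Theorem \ref{main}}\label{reduction}

Since $p\geq n-1$, strong convergence implies the convergence of $\adj Du_j$ and $\det Du_j$ in $L^1$. Lipschitz maps satisfy (\ref{cart}), and this identity passes to the limit. So both conditions are necessary.

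Strong convergence is metrizable, so we may prove sufficiency by successive approximations. In case (ii) we extend $u$ by $u_0$, and we can suppose that $u_0$ has compact support.

Let $\pi:\Rm^n\to\Rm^n$ be smooth, compactly supported, and equal to the identity on the unit ball. Put $\pi_j(y)=j\pi(y/j)$. The map $\pi_j\circ u$ is Cartesian, as we see by applying (\ref{cart}) to the field $\adj D\pi_j\,(Y\circ\pi_j)$. It converges strongly to $u$ by dominated convergence, and $\pi_j\circ u_0=u_0$ for large $j$. We can thus assume that $u$ is bounded.

Let $\psi_s$ be the flow of a smooth compactly supported vector field which points outwards, uniformly transversally to $\partial\Omega$. For small $s>0$, the compact set $K_s=\psi_{-s}(\bar\Omega)$ lies in $\Omega$, at distance at least $cs$ from $\partial\Omega$, where $c>0$.

In case (i), the map $u\circ\psi_{-s}$ is Cartesian in a neighbourhood of $\bar\Omega$ and converges strongly to $u$ as $s\to0$. We multiply it by a cut-off function equal to $1$ near $\bar\Omega$ and apply Proposition \ref{approx}.

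In case (ii), choose a smooth function $\zeta_s$ with values in $[0,1]$, equal to $0$ near $K_s$ and to $1$ near $\Rm^n\setminus\Omega$, such that $s|D\zeta_s|$ is bounded independently of $s$. The map
$$u\circ\psi_s+\zeta_s\,(u_0-u_0\circ\psi_s)$$
is Cartesian and equals $u_0$ near $\partial\Omega$. Outside $K_s$ its gradient is bounded independently of $s$. So it converges strongly to $u$, and Proposition \ref{approx} applies to it.

In both cases we have approximated $u$ by Lipschitz maps $u_*$. In case (i) we extend $u_*$ and mollify it. In case (ii) we mollify $u_*-u_0$, which has compact support in $\Omega$. The gradients stay bounded and converge almost everywhere, so the convergence is strong.
\qed

\subsection{Relaxation}\label{relax}

Following Marcellini \cite{Mar}, one can extend an integral from smooth maps to all maps by setting
$$\bar I(u)=\inf\Big\{\liminf_j\int_\Omega W(Du_j)\ :\ u_j\in C^\infty(\bar\Omega,\Rm^n),\ u_j\to u\text{ in }L^1\Big\} .$$

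\begin{cor}
Let $n\geq3$ and $n-1<p<n$, and assume that $\Phi(s)/s\to\infty$ as $s\to\infty$. Let $W$ be a polyconvex function such that, for some constant $c>0$,
$$c\big(|\xi|^p+\Phi(|\det\xi|)\big)-1/c\leq W(\xi)\leq\big(1+|\xi|^p+\Phi(|\det\xi|)\big)/c .$$
Then $\bar I(u)=\int_\Omega W(Du)$ if $u$ is Cartesian with $E(u,\Omega)<\infty$, and $\bar I(u)=+\infty$ otherwise. Moreover $\int_\Omega W(Du)$ has a minimizer in $\ca(\Omega;u_0)$, and each minimizer is the strong limit of a minimizing sequence in $u_0+C_c^\infty(\Omega,\Rm^n)$.
\end{cor}

\proof
We use the closure theorem of \cite{GMS2}, see also \cite{BB}: if Cartesian maps converge in $L^1$ and all their minors are uniformly integrable, then the limit is Cartesian and the minors converge weakly in $L^1$. Under our hypotheses, the minors are uniformly integrable along any sequence of bounded energy. With polyconvexity, this gives the lower bound for $\bar I$. Applied in a ball containing $\bar\Omega$, it also gives the existence of a minimizer. The upper bound and the last assertion follow from Theorem \ref{main}.
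\qed

When $p=n-1$, the minors of order $n-1$ may concentrate, as in the example of Conti and De Lellis \cite{CDL}. Theorem \ref{main} and Corollary \ref{gap} hold for this exponent, but we do not compute $\bar I$ on non-Cartesian maps.

We add two remarks, valid in the whole range of Theorem \ref{main}. First, take $u_0$ affine in Corollary \ref{gap}. We find that a continuous quasiconvex integrand with the growth of that corollary satisfies the quasiconvexity inequality for all test maps in $\ca(\Omega;u_0)$. For general Sobolev test maps this is false \cite{BM}.

Second, Section 4.4 of \cite{BB} associates with a weight $r$ a class $\text{cart}_r$, by closing the set of Young measures of smooth maps. Let $\Omega$ be smooth and $r(\xi)=2+|\xi|^p+\Phi(|\det\xi|)$. This weight is polyconvex and dominates all the minors. By the structure theorem of \cite{BB} and Jensen's inequality, the elements of $\text{cart}_r$ are Cartesian and have finite energy. Theorem \ref{main} gives the converse, and so identifies this class.

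\subsection{Two examples}\label{examples}

The first example is that of \cite{GMS1,Ma1}, and shows that Theorem \ref{main} fails for $n=2$ and $1\leq p<2$. Let $a$ and $b$ be the two loops of a figure eight in the plane. Let $u$ be the $0$-homogeneous extension to the disc of the loop $aba^{-1}b^{-1}$. All winding numbers of this loop vanish, so $u$ is Cartesian, and $\det Du=0$. If smooth maps $u_j$ converge to $u$ in $W^{1,p}$, a subsequence converges uniformly on some circle. The commutator is not contractible in the complement of two points, one in each lobe. So the image of $u_j$ covers most of one lobe, and $\int|\det Du_j|$ stays away from $0$. In our proof, this is the failure of the Hurewicz theorem in Lemma \ref{fill}.

The second example concerns the boundary condition. Let $\Omega$ be the unit ball, let $u_0=Id$, and fix $x_1\in\partial\Omega$. The projection onto the sphere from $x_1$,
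$$u(x)=x_1-2\,\frac{x_1\cdot(x-x_1)}{|x-x_1|^2}\,(x-x_1),$$
is smooth in $\Omega$ and belongs to $W^{1,p}$ for all $p<n$. Its trace is the identity and its Jacobian is zero. For $L(\xi)=\alpha|\xi|^p+(\det\xi)^2$, its energy tends to $0$ with $\alpha$. On the other hand, every Lipschitz map with the same trace has energy at least $|\Omega|$. So there is a gap in the class of \cite{BB}, where only the trace is prescribed. Corollary \ref{gap} says that, under its hypotheses, cavitation at the boundary is the only possible cause of such a gap.

\subsection{Proof of Theorem \ref{small}}

The reductions made for case (i) in Section \ref{reduction} apply here as well. The constructions and estimates of Section \ref{discrete} hold for all $p<n$ and without (\ref{cart}), except for (\ref{degree}) and the convergence of $\deg_\sigma(U,R)$, which we shall not use. Since bubbles now cost nothing, we can send all the cavities out of $\Omega$.

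The border cubes lie in $j=o(\eps^{-n})$ blocks. Recall that $j$ points of a bounded subset of $\Rm^n$ can be joined by a path whose length is at most a constant times $j^{1-1/n}$. So these blocks belong to a family of $o(\eps^{-n})$ blocks which is connected through facets and contains a block disjoint from $\bar\Omega$. We declare active the cubes of these blocks and the bad cubes. Each bad cube is joined through bad cubes to a border cube. Hence each active cube is joined through active cubes to a cube outside $\mR$.

We can therefore choose finitely supported integer flows, carried by walls between active cubes, such that $m_{R,\sigma}=0$ for all active $R\in\mR$ and all $\sigma$. We apply case (a) of Lemma \ref{bubble} with $\beta$ very small, and then Lemma \ref{fill} with $N=0$. This gives $E(u_*,R)\leq CJ_R$ on each active cube. The bounds on $J_R$ in Section \ref{end} show that the sum is at most $C\Theta+o(1)$. We define $u_*$ on the inactive cubes as before and obtain (\ref{goal}). The conclusion follows in the same way.
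\qed

\appendix
\section{Integer flows and maximal functions}

A flow on a locally finite oriented graph is a real function on the edges. Its divergence at a vertex is the signed sum of its values on the adjacent edges.

\begin{lem}\label{round}
Let $\bar a$ be a flow with finite support. There is a random integer flow $a$ with $\Em a=\bar a$, whose value on each edge and whose divergence at each vertex are obtained by rounding those of $\bar a$ up or down.
\end{lem}

\proof
Consider the flows whose values and divergences all lie between the floor and the ceiling of those of $\bar a$. They form a compact polytope of finite dimension which contains $\bar a$. The incidence matrix of an oriented graph is totally unimodular, and the bounds are integers. By the theorem of Hoffman and Kruskal \cite{HK}, the vertices of the polytope are integer flows. We write $\bar a$ as a convex combination of the vertices and use the coefficients as probabilities.
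\qed

\begin{lem}\label{maximal}
Let $f\geq0$ be such that $f$ and $\Phi(f)$ are integrable on $\Rm^n$, and let $p<n$. Then $(Mf)^{p/n}$ is locally integrable and $f\,\Psi(1+Mf)$ is integrable.
\end{lem}

\proof
The first claim holds because $Mf$ is in weak $L^1$ and $p/n<1$. For the second, the weak type inequality gives
$$\int_{\{Mf>s\}}f\leq\int_{\{f>s/2\}}f+\frac s2\,|\{Mf>s\}|\leq C\int_{\{f>s/2\}}f .$$
Integrating with respect to the measure $\d\Psi(1+s)$, we obtain
$$\int f\,\Psi(1+Mf)\leq C\int f\,\Psi(1+2f)\leq C\int\big(f+\Phi(f)\big).$$
\qed

\end{document}
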